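# A VARIATIONAL PROOF OF THE EULER ERROR ESTIMATE IN STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimate of Dontchev and Hager for the Euler discretization of a state constrained control problem. Under their smoothness, independence, and coercivity assumptions, the discrete problem on a fine mesh has a local solution whose control and multipliers are Lipschitz continuous in time, uniformly in the mesh size $h$. The error is $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. If the state constraint is omitted at the last mesh point, the continuous constraint multiplier must vanish at the final time. This condition is missing from the original statement, and we show that it is necessary. The proof minimizes the discrete cost over a small ball and uses an inverse inequality to show that the minimizer is interior.

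## 1. Introduction

Convergence rates for state constrained control problems were first obtained under convexity assumptions, by Hager [11] for dual finite element methods and by Dontchev [5] for Euler's scheme. For nonlinear problems, Dontchev and Hager treated control constraints in [6], and Malanowski, Büskens, and Maurer treated mixed constraints in [15]. The basic result for pure state constraints is Theorem 2.1 of Dontchev and Hager [9]. It gives a discrete local solution, uniformly Lipschitz continuous in time, with error $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$.

In this paper we give an elementary proof of that theorem, under the same three assumptions. One correction to the statement is needed. The scheme in [9] omits the state constraint at the last mesh point, and the conclusion can then hold only if the constraint multiplier $\nu^*$ satisfies $\nu^*(1)=0$. We prove the full conclusion whenever this is so. For the scheme that includes the last constraint, we prove it with no condition on $\nu^*(1)$.

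We now recall the closest earlier work. The central difficulty is that the Lagrangian is coercive in $L^2$ but smooth only in $L^\infty$. In [9] this is handled by a contraction argument for a generalized equation in a metric space of Lipschitz sequences. That argument requires stability and regularity theorems for a family of perturbed linear-quadratic problems, together with estimates of the linearization error in two norms. Bonnans and Festa [2] follow a homotopy path of discrete problems, using perturbation analysis of nonlinear programs. They obtain the sharper rate $O(h)$ in $L^\infty$ under a strong second-order condition, or under a weaker one for a scalar constraint with hypotheses on the junction points. We do not address that sharper rate.

Our approach is to minimize the discrete cost over the feasible controls in an $L^\infty$ ball of radius $h^{1/4}$. Comparison with one feasible control shows that the minimizer has $L^2$ error $O(h)$. On a mesh of size $h$, its $L^\infty$ error is then $O(h^{1/2})$, so it is interior to the ball. Existence, local optimality, and the $L^2$ control estimate are thus obtained together, with no fixed point argument, perturbed problem, or prior regularity result. One explicit right inverse for the linearized constraint supplies the comparison control, the constraint qualification, and the multiplier estimate. Lipschitz continuity is proved last, for the discrete solution alone.

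Several ingredients are borrowed. Localization to a ball and comparison with feasible controls are familiar in the control of elliptic equations [4], [16], and inverse inequalities are standard in finite element analysis [3]. The right inverse is related to the slack variables of Jacobson and Lele [13] and to Malanowski's use of a diagonal matrix of constraint values in independence conditions [14]. The transformed multipliers come from [9]. The second-difference argument in Section 7 is adapted from [9, Lemma 8.1] (see also [8], [12]), with an additional argument at the endpoint. The final interpolation step is a discrete form of [7, Lemma 3.1]. We prove everything we need, apart from calculus, Gronwall's inequality, and the finite dimensional Karush-Kuhn-Tucker theorem.

Section 2 states the theorem, and Section 3 collects elementary estimates. Sections 4 and 5 treat the Lagrangian and the constraints. Section 6 proves the $L^2$ estimate, Section 7 proves Lipschitz continuity, and Section 8 completes the proof. Section 9 gives an example in which the uncorrected statement fails.

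## 2. The problem and its discretization

The control problem is

$$
\begin{aligned}
&\text{minimize } \int_0^1\varphi(x(t),u(t))\,dt\\
&\text{subject to } \dot x=f(x,u)\ \text{a.e.},\quad x(0)=x^0,\quad g(x(t))\le0\ \text{ for all } t\in[0,1],
\end{aligned}\tag{1}
$$

where $x\in W^{1,\infty}$, $u\in L^\infty$, and $x(t)$, $u(t)$, $g(x)$ lie in $\mathbf R^n$, $\mathbf R^m$, $\mathbf R^k$, respectively. Multipliers are row vectors, $|\cdot|$ is the Euclidean norm, and

$$H(x,\psi,u,\nu)=\varphi(x,u)+\psi f(x,u)-\nu\nabla g(x)f(x,u).$$

The following three assumptions are those of [9].

**Smoothness.** *There is a local solution $(x^*,u^*)\in W^{2,\infty}\times W^{1,\infty}$ of (1). For some $\rho>0$, the derivatives of $\varphi$ and $f$ through order two, and of $g$ through order three, are Lipschitz continuous on an open set containing the closed balls $\mathbf B_\rho(x^*(t),u^*(t))$, $0\le t\le1$. There are $\psi^*\in W^{2,\infty}$ and $\nu^*\in W^{1,\infty}$ such that $w^*=(x^*,\psi^*,u^*,\nu^*)$ satisfies*

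$$\dot\psi^*=-\nabla_xH(w^*),\qquad \psi^*(1)=0,\qquad \nabla_uH(w^*)=0,\tag{2}$$

$$\dot\nu^*\ge0\ \text{ and }\ \dot\nu^*g(x^*)=0\ \text{ a.e.},\qquad \nu^*(1)\le0,\qquad \nu^*(1)g(x^*(1))=0.\tag{3}$$

Put $A=\nabla_xf(x^*,u^*)$, $B=\nabla_uf(x^*,u^*)$, $K=\nabla g(x^*)$, and $\mathcal A(t)=\{j:g_j(x^*(t))=0\}$.

**Independence at $\mathcal A$.** *We have $\mathcal A(0)=\emptyset$, and there is $\beta>0$ such that $|\lambda K(t)B(t)|\ge\beta|\lambda|$ for every $t\in[0,1]$ and every row vector $\lambda$ supported in $\mathcal A(t)$.*

For a symmetric matrix $S$, write $S[\zeta]^2=\zeta^{\mathsf T}S\zeta$. Hessians of Hamiltonians are taken with respect to $(x,u)$.

**Coercivity.** *There is $\alpha>0$ such that*

$$\frac12\int_0^1\nabla^2H(w^*(t))[(y(t),v(t))]^2\,dt\ge\alpha\|v\|_{L^2}^2$$

*whenever $y\in H^1$, $v\in L^2$, $\dot y=Ay+Bv$, and $y(0)=0$.*

Let $h=1/N$, $t_i=ih$, and $z_i'=(z_{i+1}-z_i)/h$. The Euler discretization is

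$$
\begin{aligned}
&\text{minimize } h\sum_{i=0}^{N-1}\varphi(x_i,u_i)\\
&\text{subject to } x_i'=f(x_i,u_i)\ \ (0\le i<N),\quad x_0=x^0,\quad g(x_i)\le0\ \ (0\le i\le\bar N),
\end{aligned}\tag{4}
$$

where $\bar N=N-1$, as in [9], or $\bar N=N$. Let $h\mu_i$ be the multiplier of $g(x_i)\le0$, with $\mu_N=0$ if $\bar N=N-1$. Following [9], set

$$\nu_i=-h\sum_{l=i}^N\mu_l,\qquad 0\le i\le N.\tag{5}$$

Thus $\nu_i'=\mu_i$ for $i<N$. To write the optimality conditions compactly, define

$$
\begin{aligned}
F^h(x,u)&=\int_0^1\nabla g\big(x+shf(x,u)\big)f(x,u)\,ds,\\
H^h(x,\psi,u,\nu)&=\varphi(x,u)+\psi f(x,u)-\nu F^h(x,u).
\end{aligned}\tag{6}
$$

Then $H^0=H$ and $hF^h(x,u)=g(x+hf(x,u))-g(x)$. In particular, along every Euler trajectory,

$$g(x_i)'=F^h(x_i,u_i).\tag{7}$$

With $w_i=(x_i,\psi_i,u_i,\nu_{i+1})$, the first-order conditions for (4) are

$$x_i'=f(x_i,u_i)\quad(0\le i<N),\qquad x_0=x^0,\tag{8}$$

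$$\psi_{i-1}'=-\nabla_xH^h(w_i)\quad(1\le i<N),\qquad\psi_{N-1}=0,\tag{9}$$

$$\nabla_uH^h(w_i)=0\quad(0\le i<N),\tag{10}$$

$$g(x_i)\le0,\quad\mu_i\ge0,\quad\mu_ig(x_i)=0\quad(0\le i\le\bar N).\tag{11}$$

At $(x_i,u_i)$ we have $\nabla_xF^h=\nabla g(x_i)'+\nabla g(x_{i+1})\nabla_xf$ and $\nabla_uF^h=\nabla g(x_{i+1})\nabla_uf$. Hence for $\bar N=N-1$ this is the system (13)–(16) of [9]. The untransformed costate is $\psi_i-\nu_{i+1}\nabla g(x_{i+1})$.

The sequences $x,\mu,\nu$ are indexed by $0,\dots,N$, and $u,\psi$ by $0,\dots,N-1$. The $j$-th component of $z_i$ is $z_{ij}$. We use the discrete norms

$$\|z\|_{L^q}=\Big(h\sum_i|z_i|^q\Big)^{1/q},\qquad\|z\|_{L^\infty}=\max_i|z_i|,\qquad\|z\|_{W^{1,q}}=\|z\|_{L^q}+\|z'\|_{L^q},$$

with $H^1=W^{1,2}$ and $\|\cdot\|=\|\cdot\|_{L^2}$. A function of time that is compared with a sequence is sampled at the mesh points, so that $x_i^*=x^*(t_i)$. The generic constant $c$, and the constants implied by $O(\cdot)$, depend only on problem (1) and on $w^*$.

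**Theorem 2.1.** *Suppose that Smoothness, Independence at $\mathcal A$, and Coercivity hold. If $\bar N=N-1$, suppose also that $\nu^*(1)=0$. Then for every sufficiently small $h$, problem (4) has a local solution $(x^h,u^h)$, with multipliers $(\psi^h,\nu^h)$ satisfying (8)–(11), such that*

$$\|x^h-x^*\|_{H^1}+\|u^h-u^*\|_{L^2}+\|\psi^h-\psi^*\|_{H^1}+\|\nu^h-\nu^*\|_{L^2}\le ch,\tag{12}$$

$$\|x^h-x^*\|_{W^{1,\infty}}+\|u^h-u^*\|_{L^\infty}+\|\psi^h-\psi^*\|_{W^{1,\infty}}+\|\nu^h-\nu^*\|_{L^\infty}\le ch^{2/3}.\tag{13}$$

*In addition, each of the sequences $z=(x^h)',\,u^h,\,(\psi^h)',\,\nu^h$ satisfies $\|z'\|_{L^\infty}\le c$.*

When $\bar N=N-1$ we have $\nu_N^h=0$, so (13) itself forces $\nu^*(1)=0$. Theorem 2.1 therefore covers every case in which the conclusion of [9, Theorem 2.1] is true.

In Sections 3–8, the hypotheses of Theorem 2.1 are in force and $h$ is sufficiently small.

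## 3. Approximation preliminaries

Every sequence satisfies

$$\|z\|_{L^\infty}\le h^{-1/2}\|z\|,\qquad\|z\|_{L^\infty}\le c\|z\|_{H^1}.\tag{14}$$

The first bound, the inverse inequality, is immediate. The second follows by averaging $|z_i|\le|z_l|+\|z'\|_{L^1}$ over $l$.

We use Gronwall's inequality in the following form. If $|e_i'|\le c|e_i|+|a_i|$ for all $i$, then

$$\|e\|_{L^\infty}+\|e'\|_{L^q}\le c\big(|e_0|+\|a\|_{L^q}\big),\qquad q=1,2,\infty.\tag{15}$$

If instead $|e_{i-1}'|\le c|e_i|+|a_i|$, the same bound holds with the last element of $e$ in place of $e_0$.

Let $\partial$ be any partial derivative in $(x,u)$ of order zero, one, or two. By (6) and Smoothness, $\partial F^h(x,u)$ is bounded and jointly Lipschitz continuous in $(h,x,u)$ for small $h\ge0$ and $(x,u)\in\mathbf B_{\rho/2}(x^*(t),u^*(t))$, uniformly in $t$. Hence $\partial H^h$ is Lipschitz continuous on $\mathbf B_{\rho/2}(w^*(t))$, uniformly in $h$ and $t$. Since $H^h$ is affine in $(\psi,\nu)$, we also have

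$$|\partial H^h(w)-\partial H(w^*(t))|\le c\big(h+|w-w^*(t)|\big)\tag{16}$$

for $w=(x,\psi,u,\nu)$ with $(x,u)$ as above and $\psi,\nu$ arbitrary.

We work in the compact convex set

$$\mathcal U=\{u:\|u-u^*\|_{L^\infty}\le h^{1/4}\}.$$

**Lemma 3.1.** *For each $u\in\mathcal U$ and each sequence $\nu$, the recursions (8) and (9) define $x=x(u)$ and $\psi$. For $q=2,\infty$,*

$$
\begin{aligned}
\|x-x^*\|_{W^{1,q}}&\le c\big(h+\|u-u^*\|_{L^q}\big),\\
\|\psi-\psi^*\|_{W^{1,q}}&\le c\big(h+\|u-u^*\|_{L^q}+\|\nu-\nu^*\|_{L^q}\big).
\end{aligned}
$$

*Proof.* Since $(x^*)_i'=f(x_i^*,u_i^*)+O(h)$, we have

$$|(x-x^*)_i'|\le c\big(h+|x_i-x_i^*|+|u_i-u_i^*|\big)$$

as long as $(x_i,u_i)\in\mathbf B_{\rho/2}(x_i^*,u_i^*)$. By (15) and induction on $i$, the state error is $O(h^{1/4})$, so the trajectory never leaves these balls. The first estimate now follows from (15).

By (2) and (16),

$$|(\psi-\psi^*)_{i-1}'|\le c\big(h+|w_i-w^*(t_i)|\big),\qquad|\psi_{N-1}-\psi_{N-1}^*|\le ch.$$

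The second estimate follows from the backward form of (15), the first estimate, and $\nu^*_{i+1}-\nu^*_i=O(h)$. ∎

## 4. Analysis of the Lagrangian

For $x=x(u)$, let $J(u)$ be the cost in (4), and let $G(u)_i=g(x_i)$ for $0\le i\le N$. Both maps are twice continuously differentiable on a neighborhood of $\mathcal U$. The derivative $y=\nabla x(u)v$ solves

$$y_i'=\nabla_xf(x_i,u_i)y_i+\nabla_uf(x_i,u_i)v_i,\qquad y_0=0.\tag{17}$$

The second derivative $\xi=\nabla^2x(u)(v,v)$ satisfies $\xi_0=0$ and $|\xi_i'|\le c(|\xi_i|+|y_i|^2+|v_i|^2)$. Applying (15) to $y$ with $q=2$ and to $\xi$ with $q=1$, we obtain, for $u\in\mathcal U$,

$$\|y\|_{L^\infty}+\|y'\|\le c\|v\|,\qquad\|\nabla^2G(u)(v,v)\|_{L^\infty}\le c\|v\|^2.\tag{18}$$

Write $\langle\mu,b\rangle=h\sum_{i=0}^N\mu_ib_i$. If $\mu$ and $\nu$ are related by (5), summation by parts gives

$$\langle\mu,b\rangle=-\nu_0b_0-h\sum_{i=0}^{N-1}\nu_{i+1}b_i'.\tag{19}$$

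**Lemma 4.1.** *Fix $\mu$ and put $L=J+\langle\mu,G\rangle$. Given $u\in\mathcal U$ and $v$, define $\nu,x,\psi,y$ by (5), (8), (9), (17). Then*

$$\nabla L(u)v=h\sum_{i=0}^{N-1}\nabla_uH^h(w_i)v_i,\qquad\nabla^2L(u)(v,v)=h\sum_{i=0}^{N-1}\nabla^2H^h(w_i)[(y_i,v_i)]^2.$$

*Proof.* Keep $\psi$ fixed. For $\tilde u$ near $u$ and $\tilde x=x(\tilde u)$, equations (7), (8), and (19) give

$$L(\tilde u)=-\nu_0g(x^0)+h\sum_{i=0}^{N-1}\big(H^h(\tilde x_i,\psi_i,\tilde u_i,\nu_{i+1})-\psi_i\tilde x_i'\big).$$

By (9) and summation by parts, $\sum_{i=0}^{N-1}\big(\nabla_xH^h(w_i)e_i-\psi_ie_i'\big)=0$ whenever $e_0=0$. Differentiate $L$ once and twice in the direction $v$, and use this identity with $e=y$ and $e=\xi$, respectively. ∎

Let $\mu^*$ be the sequence related to the samples of $\nu^*$ by (5). That is, $\mu_i^*=(\nu^*)_i'$ for $i<N$ and $\mu_N^*=-\nu^*(1)/h$. We claim that

$$\mu^*\ge0,\qquad\|\mu^*\|_{L^1}\le c,\qquad|\langle\mu^*,g(x^*)\rangle|\le ch^2.\tag{20}$$

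The first two relations follow from (3) and $h\sum_i\mu_i^*=-\nu^*(0)$. In the third, the term $i=N$ vanishes by (3). If $i<N$ and $\mu_{ij}^*>0$, then by (3) the nonpositive function $g_j(x^*(\cdot))\in W^{2,\infty}$ vanishes at some point of $(t_i,t_{i+1})$. Its derivative vanishes there too, so $|g_j(x_i^*)|\le ch^2$. This proves (20).

**Lemma 4.2.** *Let $\ell=J+\langle\mu^*,G\rangle$. For all $u\in\mathcal U$ and all $v$,*

$$|\nabla\ell(u)v|\le c\big(h+\|u-u^*\|\big)\|v\|,\qquad\nabla^2\ell(u)(v,v)\ge\alpha\|v\|^2.$$

*Proof.* We apply Lemmas 3.1 and 4.1 with $\nu=\nu^*$. By (2) and (16), $|\nabla_uH^h(w_i)|\le c(h+|w_i-w^*(t_i)|)$. Lemma 3.1 with $q=2$ then gives the first bound.

For the second, we pass to continuous time (compare [6, Lemma 11]). Lemma 3.1 with $q=\infty$ gives $|w_i-w^*(t)|\le ch^{1/4}$ on $[t_i,t_{i+1}]$. Regard $v$ as a step function, and let $y^I$ be the piecewise linear interpolant of $y$. By (18),

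$$|y^I(t)-y_i|\le h|y_i'|\le ch^{1/2}\|v\|\quad\text{on }[t_i,t_{i+1}].$$

By (17), $\dot y^I-Ay^I-Bv$ therefore has $L^2$ norm at most $ch^{1/4}\|v\|$. Let $\eta$ solve $\dot\eta=A\eta+Bv$, $\eta(0)=0$. Gronwall's inequality gives $|\eta(t)-y_i|\le ch^{1/4}\|v\|$ on $[t_i,t_{i+1}]$. Hence, by (16), (18), and Coercivity,

$$\nabla^2\ell(u)(v,v)\ge\int_0^1\nabla^2H(w^*)[(\eta,v)]^2\,dt-ch^{1/4}\|v\|^2\ge(2\alpha-ch^{1/4})\|v\|^2.\qquad∎$$

## 5. Analysis of the constraints

Consider the $k\times(m+k)$ matrix

$$E(t)=\big[\,K(t)B(t)\quad\operatorname{diag}g(x^*(t))\,\big].$$

If $\lambda E(t)=0$, then $\lambda$ is supported in $\mathcal A(t)$, and Independence gives $\lambda=0$. By continuity and compactness, there is $\gamma>0$ such that

$$|\lambda E(t)|\ge2\gamma|\lambda|\quad\text{for all }\lambda\text{ and all }t\in[0,1].\tag{21}$$

This lets us solve the linearized constraint without tracking the active set.

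**Lemma 5.1.** *Let $u\in\mathcal U$, $x=x(u)$, and $D_i=\operatorname{diag}g(x_i)$, and write $(Dz)_i=D_iz_i$. For every sequence $b_0,\dots,b_N$ in $\mathbf R^k$, there are sequences $v$ and $z$ such that*

$$\nabla G(u)v+Dz=b,\qquad\|v\|+\|z\|_{L^\infty}\le c\big(|b_0|+\|b'\|\big).$$

*Proof.* Let $y$ be given by (17), and put $E_i=[\,\nabla_uF^h(x_i,u_i)\quad D_{i+1}\,]$. Taking differences and using (7), we see that the equation is equivalent to $D_0z_0=b_0$ together with

$$E_i\begin{pmatrix}v_i\\z_i'\end{pmatrix}=b_i'-\nabla_xF^h(x_i,u_i)y_i-D_i'z_i,\qquad0\le i<N.\tag{22}$$

The matrix $D_0=\operatorname{diag}g(x^0)$ is invertible because $\mathcal A(0)=\emptyset$, and $D_i'$ is bounded by (7). By Lemma 3.1, $E_i=E(t_i)+O(h^{1/4})$. By (21), the right inverse $E_i^{\mathsf T}(E_iE_i^{\mathsf T})^{-1}$ exists and has norm at most $1/\gamma$.

Start from $y_0=0$ and $z_0=D_0^{-1}b_0$. At each step, solve (22) with this right inverse and advance $y$ by (17). Then

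$$|v_i|+|y_i'|+|z_i'|\le c\big(|y_i|+|z_i|+|b_i'|\big),$$

and (15), applied to the pair $(y,z)$, gives the estimate. ∎

**Lemma 5.2.** *There is $\bar u\in\mathcal U$ such that*

$$G(\bar u)\le0,\qquad\|\bar u-u^*\|\le ch,\qquad J(\bar u)\le\ell(\bar u)+ch^2.$$

*Proof.* Let $0\le\theta\le h$, and let $\mathbf 1$ be the vector of ones. Apply Lemma 5.1 at the sampled control $u^*$ with

$$b_i=g(x_i^*)-G(u^*)_i-\theta\mathbf 1.$$

Here $b_0=-\theta\mathbf 1$. Both $g(x_i^*)'$ and $G(u^*)_i'$ equal $F^0(x_i^*,u_i^*)+O(h)$, the latter by (7) and Lemma 3.1. Thus $b_i'=O(h)$, and $\|v\|+\|z\|_{L^\infty}\le ch$ with $c$ independent of $\theta$. By (14), $\bar u=u^*+v$ lies in $\mathcal U$.

Taylor's formula and (18) give $G(\bar u)=G(u^*)+b-Dz+O(h^2)$ in $L^\infty$. Since $D_i=\operatorname{diag}g(x_i^*)+O(h)$, it follows that

$$\big|G(\bar u)_{ij}-(1-z_{ij})g_j(x_i^*)+\theta\big|\le c_0h^2,$$

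where $c_0$ is independent of $\theta$. Choose $\theta=c_0h^2$. For small $h$ we have $\theta\le h$ and $|z_{ij}|\le1$, so

$$2g_j(x_i^*)-2c_0h^2\le G(\bar u)_{ij}\le0.$$

By (20), $\langle\mu^*,G(\bar u)\rangle\ge-ch^2$, which is the last assertion. ∎

## 6. Existence and the error in $H^1\times L^2$

We use the Karush-Kuhn-Tucker theorem in the following form [1]. Suppose that a $C^1$ function of finitely many variables has a local minimum subject to finitely many $C^1$ inequality constraints, and that the active constraint gradients are linearly independent there. Then the Lagrangian is stationary for some nonnegative multipliers that vanish on the inactive constraints.

**Proposition 6.1.** *Problem (4) has a local solution $(x^h,u^h)$ and multipliers $(\psi^h,\nu^h)$ that satisfy (8)–(12).*

*Proof.* The controls in $\mathcal U$ that are feasible for (4) form a compact set containing $\bar u$. Let $u^h$ minimize $J$ on this set, and let $x^h=x(u^h)$. We have $\mu^*\ge0$, and by hypothesis $\mu_N^*=0$ if $\bar N=N-1$. Hence

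$$\ell(u^h)\le J(u^h)\le J(\bar u)\le\ell(\bar u)+ch^2.$$

Expanding $\ell$ about $\bar u$ and using Lemma 4.2, we obtain

$$\frac\alpha2\|u^h-\bar u\|^2\le ch\|u^h-\bar u\|+ch^2.$$

Therefore $\|u^h-u^*\|\le ch$. By (14),

$$\|u^h-u^*\|_{L^\infty}\le ch^{1/2}<h^{1/4}.$$

Thus $u^h$ is interior to $\mathcal U$, and $(x^h,u^h)$ is a local solution of (4). Lemma 3.1 gives $\|x^h-x^*\|_{H^1}\le ch$.

Now apply Lemma 5.1 at $u^h$. Since $(Dz)_{ij}=0$ at each active constraint, the active components of $\nabla G(u^h)v$ can be prescribed arbitrarily. The active gradients are therefore linearly independent. So there is $\mu^h$ satisfying (11), with $\mu^h_N=0$ if $\bar N=N-1$, such that $J+\langle\mu^h,G\rangle$ is stationary at $u^h$. Define $\nu^h$ and $\psi^h$ by (5) and (9). Lemma 4.1 gives (10).

To estimate $d=\nu^h-\nu^*$, define $b$ by $b_0=-d_0^{\mathsf T}$ and $b_i'=-d_{i+1}^{\mathsf T}$. By (19),

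$$\sigma^2:=|d_0|^2+h\sum_{i=1}^N|d_i|^2=\langle\mu^h-\mu^*,b\rangle.$$

Lemma 5.1 gives $b=\nabla G(u^h)v+Dz$ with $\|v\|+\|z\|_{L^\infty}\le c\sigma$. By stationarity and $\mu_i^hD_i=0$,

$$\sigma^2=-\nabla\ell(u^h)v-\langle\mu^*,Dz\rangle.$$

The first term is at most $ch\sigma$ by Lemma 4.2. For the second, (14) and (20) give

$$|\langle\mu^*,Dz\rangle|\le\|z\|_{L^\infty}\Big(|\langle\mu^*,g(x^*)\rangle|+c\|\mu^*\|_{L^1}\|x^h-x^*\|_{L^\infty}\Big)\le ch\sigma.$$

Hence $\|\nu^h-\nu^*\|\le\sigma\le ch$. Finally, Lemma 3.1 gives $\|\psi^h-\psi^*\|_{H^1}\le ch$. ∎

## 7. Lipschitz continuity in discrete time

In this section we drop the superscript $h$ from the solution and multipliers of Proposition 6.1. By (12) and (14),

$$|w_i-w^*(t_i)|\le ch^{1/2},\qquad|x_i-x_i^*|\le ch.\tag{23}$$

In particular, $x'$ and $\psi'$ are uniformly bounded, by (8) and (9).

We also need the standard fact (compare [10, Lemma 2]) that

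$$R(t):=\nabla_{uu}H(w^*(t))\ge2\alpha I,\qquad0\le t\le1.\tag{24}$$

To see this for $t<1$, apply Coercivity to the control equal to a fixed vector on $[t,t+\varepsilon]$ and zero elsewhere. The corresponding state is $O(\varepsilon)$, so dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (24). The case $t=1$ follows by continuity.

We will bound $\mu_i$ by means of the second difference

$$s_i=\frac{g(x_{i+1})-2g(x_i)+g(x_{i-1})}{h^2},\qquad1\le i<N.$$

**Lemma 7.1.** *There is $c_1\ge0$, independent of $h$, such that for each $1\le i<N$ and each $j$, either $\mu_{ij}\le c_1$ or $s_{ij}\le c_1$.*

*Proof.* We may assume $\mu_{ij}>0$, so that $g_j(x_i)=0$. If $i<\bar N$, then $g_j(x_{i\pm1})\le0$, and hence $s_{ij}\le0$.

The only remaining case is $i=\bar N=N-1$, where $\nu_N=\nu^*(1)=0$. Put $\chi(t)=g_j(x^*(t))$, so that $\dot\chi=F_j^0(x^*,u^*)$.

Suppose first that $\dot\chi(1)>0$. By (7) and (23), there is $\tau>0$, independent of $h$, such that both $\chi(t)$ and $g_j(x_l)$ are strictly increasing for $t,t_l\in[1-\tau,1]$. The $j$-th constraint is then inactive for $1-\tau\le t<1$ in (1), and for $1-\tau\le t_l<t_{N-1}$ in (4). Consequently

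$$\nu_j^*(t_l)=0\quad\text{and}\quad\nu_{lj}=-h\mu_{N-1,j}\qquad\text{for }1-\tau\le t_l\le t_{N-1}.$$

By (12), $\sqrt{\tau/2}\,h\mu_{N-1,j}\le ch$, so $\mu_{N-1,j}\le c$.

Suppose next that $\dot\chi(1)\le0$. The multiplier components of $w_{N-1}$ and $w^*(1)$ are zero. By (10) and (2), $\nabla_u\varphi$ vanishes at both $(x_{N-1},u_{N-1})$ and $(x^*(1),u^*(1))$, and $\nabla_{uu}\varphi=R(1)$ at the latter point. Subtracting and using (23), we get

$$\big(R(1)+O(h^{1/2})\big)\big(u_{N-1}-u^*(1)\big)=O(h).$$

By (24), $u_{N-1}-u^*(1)=O(h)$. Then (7) gives $g_j(x_{N-1})'=\dot\chi(1)+O(h)\le ch$. Since $g_j(x_{N-2})\le0=g_j(x_{N-1})$, we also have $g_j(x_{N-2})'\ge0$. Hence $s_{N-1,j}\le c$. ∎

**Lemma 7.2.** *The forward differences of $x'$, $u$, $\psi'$, and $\nu$ are bounded independently of $h$.*

*Proof.* Fix $1\le i<N$, and write $R=R(t_i)$ and $C=K(t_i)B(t_i)$. We have

$$w_i-w_{i-1}=h\,(x_{i-1}',\psi_{i-1}',u_{i-1}',\mu_i).$$

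On the segment joining these two points, (23) gives $\nabla_{uu}H^h=R+O(h^{1/2})$ and $\nabla_uF^h=C+O(h^{1/2})$. Subtract (10) at $i-1$ from (10) at $i$ and divide by $h$. Do the same with (7). Since $x'$ and $\psi'$ are bounded, integration along the segment yields

$$
\begin{aligned}
Ru_{i-1}'&=C^{\mathsf T}\mu_i^{\mathsf T}+O\big(1+h^{1/2}|u_{i-1}'|+h^{1/2}|\mu_i|\big),\\
s_i&=Cu_{i-1}'+O\big(1+h^{1/2}|u_{i-1}'|\big).
\end{aligned}
$$

By (24), it follows that

$$|u_{i-1}'|\le c(1+|\mu_i|),\qquad s_i=CR^{-1}C^{\mathsf T}\mu_i^{\mathsf T}+O\big(1+h^{1/2}|\mu_i|\big).\tag{25}$$

Let $\lambda$ be obtained from $\mu_i$ by setting to zero every component that is at most $c_1$. Then $|\mu_i-\lambda|\le c$, and Lemma 7.1 gives $\lambda s_i\le c|\lambda|$. If $\lambda_j\ne0$, then $g_j(x_i)=0$, so $g_j(x_i^*)=O(h)$ by (23). Hence (21) gives $|\lambda C|\ge\gamma|\lambda|$. Multiplying the second relation in (25) by $\lambda$, we obtain

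$$\frac{\gamma^2}{|R|}|\lambda|^2\le\lambda CR^{-1}C^{\mathsf T}\lambda^{\mathsf T}\le c|\lambda|+ch^{1/2}|\lambda|^2.$$

Thus $|\lambda|\le c$, so $|\mu_i|\le c$, and (25) gives $|u_{i-1}'|\le c$. Also $\mu_0=0$, because $g(x^0)<0$.

We have shown that $\nu'$ and $u'$ are bounded, and therefore $|w_i-w_{i-1}|\le ch$. The bounds for the differences of $x'$ and $\psi'$ now follow from (8) and (9). ∎

## 8. Proof of Theorem 2.1

By Proposition 6.1 and Lemma 7.2, only (13) remains. Let $e$ be either $u^h-u^*$ or $\nu^h-\nu^*$, so that $\|e\|\le ch$ and $\|e'\|_{L^\infty}\le c$. Each index $i$ lies in a block of $p=\lceil h^{-1/3}\rceil$ consecutive indices. Some index $l$ in that block satisfies $ph|e_l|^2\le\|e\|^2$. Hence

$$|e_i|\le(ph)^{-1/2}\|e\|+ph\|e'\|_{L^\infty}\le ch^{2/3}.$$

Lemma 3.1 with $q=\infty$ gives the same bound for $x^h-x^*$ and $\psi^h-\psi^*$ in $W^{1,\infty}$. ∎

## 9. An example

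The three assumptions of Section 2 do not imply $\nu^*(1)=0$. Consider the scalar problem

$$\text{minimize }-\int_0^1u(t)\,dt\quad\text{subject to}\quad\dot x=\tfrac12u^2,\quad x(0)=0,\quad x(t)-\tfrac12\le0.$$

Feasibility means $\int_0^1u^2\,dt\le1$. By the Cauchy-Schwarz inequality, the solution is $u^*=1$, $x^*(t)=t/2$. Here $H=-u+\frac12(\psi-\nu)u^2$, and Smoothness holds with $\psi^*=0$ and $\nu^*=-1$. The constraint is active only at $t=1$, and $KB=1$, so Independence holds. Coercivity holds with $\alpha=1/2$.

If $\bar N=N-1$, the control $u_{N-1}$ affects only the unconstrained state $x_N$, and the cost is strictly decreasing in $u_{N-1}$. Problem (4) then has no local solution for any $h$. So without the condition $\nu^*(1)=0$, even the existence assertion can fail for this scheme. If $\bar N=N$, the discrete solution is $u_i=1$, in agreement with Theorem 2.1.
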